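# On finding the efficient trajectories of a centred Gaussian vector combinatorial problem by quasi-polynomially many scalar optimizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a vector problem with a fixed number of linear criteria on an arbitrary system of subsets of an $m$-element set, under a parametric optimality principle that ranges from jointly-extremal to Pareto optimality. The system is accessible only through a solver for the scalar problem with arbitrary real weights. For independent standard Gaussian coefficients, we prove that the whole set of generalized efficient trajectories, including the unsupported ones, can be found exactly with high probability by $\exp((\ln m)^{O(1)})$ calls of the solver. For Gaussian coefficients with nonzero means, exponentially many calls may be necessary.

**Mathematics subject classification:** 90C29, 90C27, 90C31, 68Q87.

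**Keywords and phrases:** Vector combinatorial optimization, Pareto set, unsupported trajectory, quasi-stability, linear optimization oracle, Gaussian width.

## 1 Problem statement

Let $T\subseteq\{0,1\}^m$ be a nonempty system of trajectories, written as incidence vectors, and let $A\in\mathbf R^{n\times m}$. The vector criterion $At$ is minimized over $T$. For a nonempty $J\subseteq N_n=\{1,\dots,n\}$, let $A_J$ consist of the rows with numbers in $J$, and put

$$P(A,J)=\{t\in T:\ \text{no } x\in T \text{ satisfies } A_Jx\le A_Jt,\ A_Jx\ne A_Jt\}.$$

Following Emelichev, Gurevsky and Platonov [1], we attach to a partition $J_1,\dots,J_s$ of $N_n$ the set of *generalized efficient* trajectories

$$T^n(A,J_1,\dots,J_s)=P(A,J_1)\cup\dots\cup P(A,J_s).$$

This is the Pareto set when $s=1$ and the jointly-extremal set when $s=n$.

The formulas of [1] for the stability and quasi-stability radii take this set as known. We ask how hard it is to obtain it from the scalar problem. A *solver* for $T$ receives a vector $w\in\mathbf R^m$, with entries of either sign, and returns some minimizer of $w\cdot t$ on $T$. For $s=n$, one call per criterion suffices when the minimizers are unique. For $s=1$, weighted sums of the criteria give only the supported trajectories, whose images lie on the boundary of $\operatorname{conv}(AT)$.

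**Theorem 1.** *Fix $n\ge1$ and $\gamma>0$. There are a constant $C=C(n,\gamma)$ and a randomized algorithm with the following property for all sufficiently large $m$. Let $T$ and the partition be arbitrary and fixed, and let the entries of $A$ be independent standard Gaussian variables. Given $A$, the partition and a solver for $T$, the algorithm outputs exactly $T^n(A,J_1,\dots,J_s)$ with probability at least $1-m^{-\gamma}$. It uses at most $\exp((\ln m)^C)$ solver calls and arithmetic operations on real numbers.*

Weighted sums are known to generate the extreme supported points [2]. The Pareto set of a randomly perturbed problem has polynomial expected size [3–5], but this does not say how to find it. The general algorithms of [3, 6] need a pseudo-polynomial method for the problem with added linear constraints, which a scalar solver does not provide. Branch-and-bound is polynomial for random programs with a fixed number of constraints over the full cube [7, 8]. We know of no earlier quasi-polynomial bound for arbitrary $T$.

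The main step is Theorem 2: near an efficient trajectory, the fractional solutions with almost the same criterion vector form a set of very small Gaussian width. Its proof moves the coefficients in favour of a chosen trajectory, or against it, as the extremal perturbations of [1] do. Friedlander [9] uses such a Gaussian translation for the scalar stability radius. The idea of reconstructing a trajectory from a short hint comes from Moitra and O'Donnell [4].

## 2 Auxiliary statements

We write $|\cdot|$ for the Euclidean norm, $\Delta$ for the Hamming distance, and $B(z,k)$ for the ball of radius $k$ in $\{0,1\}^m$. Any three Boolean vectors satisfy

$$0\le(x'-x)\cdot(x''-x)\le\Delta(x,x''). \tag{1}$$

The letters $g,g'$ denote standard Gaussian vectors, and $\Gamma$ denotes a standard Gaussian matrix with $q$ rows, all independent. The *width* of a bounded set is $w(S)=\mathbf E\sup_{x\in S}g\cdot x$, with $w(\emptyset)=0$. For nonempty $S\subseteq B(z,k)$, Gaussian concentration gives

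$$\mathbf P\Big(\big|\max_{x\in S}g\cdot(x-z)-w(S)\big|>u\sqrt k\Big)\le2e^{-u^2/2}. \tag{2}$$

We also use the deviation inequality of [10]. If $|x-z|\le\sqrt k$ on $S\subseteq\mathbf R^m$ and $u\ge1$, then with probability at least $1-2e^{-u^2}$

$$\sup_{x\in S}\Big||\Gamma(x-z)|-\sqrt q\,|x-z|\Big|\le C\big(w(S)+u\sqrt k\big). \tag{3}$$

In the lemmas, $C$ denotes absolute constants. A constant $c$ is fixed arbitrarily, and $m$ is large in terms of $c$. We assume that $\ln^2m\le L\le(\ln m)^c$ and $m^{-c}\le\delta\le1$, and that all levels have absolute value at most $m^c$. When one lemma is used in another, $c$ is enlarged as needed. Radii are positive integers. The conclusions of Sections 3 and 4 are trivial for radii above $m^4$, so we take $k\le m^4$.

A set $S$ is *$(k,L)$-sparse at $z$* if

$$w(S\cap B(z,j))\le L\sqrt j\quad\text{for all } j\ge k.$$

Let $\xi$ be a standard Gaussian vector. The *gain* of a shift $\beta$ is $-\xi\cdot\beta-|\beta|^2/2$. It is additive over blocks of coordinates. Let $\varphi_1,\dots,\varphi_N$ be measurable maps with finite ranges, which may depend on randomness independent of $\xi$. We call $\beta$ *recoverable* if $\varphi_i(\xi+\beta)=\beta$ for some $i$, and we call $i$ the *hint*.

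**Lemma 1.** *The probability that some recoverable shift has gain at least $u$ is at most $Ne^{-u}$.*

**Proof.** For fixed $i$ and $\beta$, a change of variables gives

$$\mathbf E\big[e^{-\xi\cdot\beta-|\beta|^2/2};\ \varphi_i(\xi+\beta)=\beta\big]=\mathbf P(\varphi_i(\xi)=\beta).$$

The sum over $\beta$ and $i$ equals $N$. Apply Markov's inequality. □

For $X\subseteq\{0,1\}^m$, the *filter* with data $z,k,L$ is

$$F=\{x\in X:\ |\Gamma x-v|\le3\sqrt{qk}\},$$

where $q=\lceil L^3\rceil$ and $v$ is the integer vector nearest to $\Gamma z$.

**Lemma 2.** *With probability $1-o(1)$, the filter belongs to a list of at most $e^{L^4}$ sets that depends only on $X$ and $\Gamma$. Each of the following also holds with probability $1-o(1)$.*

*(a) A given point of $X\cap B(z,k)$ lies in $F$, and a given $S\subseteq X\cap B(z,k)$ satisfies $w(S\cap F)\ge w(S)-1$.*

*(b) For given sets $Z_j\subseteq B(z,j)$ with $w(Z_j)\le L\sqrt j$, $j=k,2k,4k,\dots$, no $x\in Z_j$ with $\Delta(x,z)>\max\{25k,j/8\}$ lies in $F$.*

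*(c) For a given set $S$ that is $(k,L)$-sparse at $z$, we have $S\cap F\subseteq B(z,25k)$, and hence $w(S\cap F)\le5L\sqrt k$.*

**Proof.** With probability $1-o(1)$ we have $|v|_\infty\le m^2$, and there are at most $m^4(2m^2+1)^q\le e^{L^4}$ such pairs $(k,v)$.

A point of $X\cap B(z,k)$ is rejected with probability at most $e^{-q/2}$. Applying this to the maximizer of $g\cdot x$ on $S$ shows that the expected loss of width is at most $me^{-q/2}$. This gives (a).

In (b) only $j\le8m$ matters. By (3) with $u=L$, all the points in question satisfy

$$|\Gamma(x-z)|\ge0.9\sqrt{q\Delta(x,z)}\ge4.5\sqrt{qk}.$$

Since $|\Gamma z-v|\le\sqrt q/2$, they are rejected. For (c), take $Z_j=S\cap B(z,j)$. □

For a vector $a$, write $S[u,v]=\{x\in S:\ u\le a\cdot x\le v\}$. In the next two lemmas $a$ is fixed and $|a|_\infty\le m$. The *mirror image* of a statement is obtained by changing the signs of $a$ and of all levels.

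**Lemma 3.** *Let $S\subseteq B(x_0,k)$ and $a\cdot x\le y$ on $S$. Suppose that*

$$w(S[y-\delta,y])\le R/2,\qquad w(S[y-D,y])\ge R,\qquad 8L\sqrt k\le r\le R/L.$$

*Then there is $d=2^i\delta\le2D$, with $1\le i=O(\ln m)$, such that $w(S[y-d/2,y])\le w(S)-r$. For this $d$ and $\lambda=r/(2d)$, with probability $1-o(1)$ the maximizer $x'$ of $(g+\lambda a)\cdot x$ on $S$ satisfies*

$$a\cdot x'<y-d/2,\qquad g\cdot(x'-x_0)\ge R/2.$$

**Proof.** We may assume $D\le m^{O(1)}$. Put $\omega(d)=w(S[y-d,y])$. Start from the least number $2^i\delta\ge D$ and halve it until $\omega(d/2)\le\omega(d)-r$. Only $O(\ln m)$ halvings lead to $\delta$, and $r\ln m=o(R)$. So the process stops before $\delta$ is reached, with $\omega(d)\ge(1-o(1))R$.

By (2), with probability $1-o(1)$ the maximum of $g\cdot(x-x_0)+\lambda(a\cdot x-y)$ on $S$ is at least $\omega(d)-5r/8$. On $S[y-d/2,y]$ this function is at most $\omega(d)-7r/8$. Both inequalities for $x'$ follow. □

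**Lemma 4.** *Let $U=U[v-h,v]\subseteq B(z,25k)$, $w(U)\le5L\sqrt k$ and $U[v-h/8,v]\ne\emptyset$. Put $\sigma=200L\sqrt k/h$, and let $x_0$ maximize $(g'+\sigma a)\cdot x$ on $U$. Let*

$$b=\tau_1(x_1-x_0)+\tau_2(x_2-x_0),\qquad \tau_i\ge0,\quad \tau_1+\tau_2\le h/(100k),$$

*where the points $x_i\in B(x_0,50k)$ depend on $g'$ only through $x_0$. Then, with probability $1-o(1)$:*

*(a) $a\cdot x_0\ge v-h/4$;*

*(b) the shift $-\sigma b$ of $g'$ has gain at least $-3L^3$;*

*(c) $x_0$ can be computed from $a+b$, $g'-\sigma b$, the numbers $v,h,\sigma,b\cdot x_0$, and any set $U'\ni x_0$ of Boolean vectors with $U'[v-h,v]\subseteq U$.*

**Proof.** By (2), with probability $1-o(1)$ we have $|g'\cdot(x-z)|\le10L\sqrt k$ on $U$. Since $\sigma h/8=25L\sqrt k$, this gives (a).

For $x\in U$, the event $E_x=\{x_0=x\}$ is preserved when any of the variables $(2x(j)-1)g'(j)$ is increased, where $x(j)$ is the $j$-th coordinate. Hence the numbers $\mathbf E[(2x(j)-1)g'(j);E_x]$ are nonnegative. Their sum over all $x$ and $j$ is $2\mathbf E\,g'\cdot x_0\le2w(U)$.

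The expectation of $\zeta=g'\cdot(x_0-x_i)$ is a part of this sum, so $\mathbf E\zeta\le2w(U)$. By the same monotonicity, given $E_x$ the variable $\zeta$ stochastically dominates a centred Gaussian variable of variance at most $50k$. Thus $\mathbf E|\zeta|\le2w(U)+2\sqrt{50k}$, and $|\zeta|\le L^2\sqrt k$ with probability $1-o(1)$. Since $\sigma(\tau_1+\tau_2)\le2L/\sqrt k$, the gain is at least $-2L^3-100L^2$. This proves (b).

By (1), $0\le b\cdot(x-x_0)\le h/2$ for every Boolean $x$. So the set

$$\{x\in U':\ v-h/2\le(a+b)\cdot x-b\cdot x_0\le v\}$$

lies in $U$ and contains $x_0$. The shift does not change $g'+\sigma a$, and $x_0$ is almost surely its unique maximizer on this set. □

## 3 Sparse levels of one criterion

In this section $X\subseteq\{0,1\}^m$, the levels $u\le y$ and the numbers $\delta,L$ are fixed, and $a$ is a standard Gaussian vector. A level $y$ is called $(k,L)$-sparse at $z$ if the set $X[y-\delta,y+\delta]$ is.

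**Each of Lemmas 5–8 holds with probability at least $1-e^{-L}$, simultaneously for all $z$, $k$ and its other parameters.**

Applying a lemma with $2L$ in place of $L$ allows us to use it and its mirror image $m^{O(1)}$ times. We assume $|a|_\infty\le L$, which fails with probability at most $2me^{-L^2/2}$.

The four proofs follow one plan. We fix a vector $a$ for which the claim fails and the preceding lemmas hold, and then draw auxiliary random objects. With conditional probability at least $1/3$ we find a recoverable shift of gain at least $M^5$, for a suitable $M\ge L$. The hint consists of a filter and $O(1)$ numbers from lists of length $m^{O(1)}$, so there are at most $e^{2M^4}$ hints. By Lemma 1, such vectors $a$ have probability at most $3e^{2M^4-M^5}$. Conditional events of probability $o(1)$ are discarded without comment.

**Lemma 5.** *Let the level $y$ be $(k,L)$-sparse at $z$.*

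*(i) At least one of the sets $X[-\infty,y]\cap B(z,k)$ and $X[y,\infty]\cap B(z,k)$ has width at most $L^6\sqrt k$.*

*(ii) If the level $u$ is also $(k,L)$-sparse at $z$ and $y-u\le\sqrt k$, then $w(X[u,y]\cap B(z,k))\le L^6\sqrt k$.*

For the full cube, (i) is a weak form of Lueker's theorem on the density of random subset sums [11].

**Proof.** Suppose the claim fails, and put $R=L^6\sqrt k$ and $r=8L\sqrt k$. In case (i) let $I^-=(-\infty,y]$ and $I^+=[y,\infty)$. In case (ii) let $I^-=I^+=[u,y]$. Take the filter $F$ with data $z,k,L$. For $o\in\{0,1\}^m$ define

$$S^\pm(o)=\{x\in F\cap B(o,k):\ a\cdot x\in I^\pm\}.$$

Let $\mathcal F_i$ be the set of all $o$ for which both $S^-(o)$ and $S^+(o)$ have width at least $R/2+i/m$.

By Lemma 2, $z\in\mathcal F_{m+1}$. Since $|\mathcal F_0|\le2^m$, some $i\le m$ satisfies $|\mathcal F_{i+1}|\ge|\mathcal F_i|/2$. Order the cube uniformly at random, and let $x_0$ be the first element of $\mathcal F_i$. With probability at least $1/2$ we have $x_0\in\mathcal F_{i+1}$. Assume this, and write $S^\pm=S^\pm(x_0)$.

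By Lemma 2(c), Lemma 3 applies to $S^-$ at the upper end of $I^-$, with $R/2$ in place of $R$. Its mirror image applies to $S^+$ at the lower end of $I^+$. They give numbers $d^-$ and $d^+$. By symmetry, assume $d:=d^-\le d^+$.

Call $x\in S^\pm$ *marginal* if $a\cdot x$ is within $d/2$ of a finite end of $I^\pm$. Each marginal layer has width at most $w(S^\pm)-r$. By (2), the maximizer of $g\cdot x$ on $S^\pm$ is marginal with probability $O(e^{-L^2/2})$. By the Cauchy–Schwarz inequality, deleting the marginal points lowers each width by at most $O(me^{-L^2/4})<1/m$.

Put $\lambda=r/(2d)$. Let $x'$ maximize $(g+\lambda a)\cdot x$ on $S^-$, and let $x''$ maximize $g'\cdot x$ on $S^+$. Neither point is marginal. For $x'$ at the upper end this is Lemma 3. At the lower end, in case (ii), it holds because $a\cdot x'$ is at least the value of $a$ at the maximizer of $g\cdot x$. Since $x''$ is independent of $g$,

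$$g\cdot(x'-x'')\ge R/4-L\sqrt k\ge R/5.$$

Shift $(a,g)$ by $(b,-\lambda b)$, where

$$b=\tau(x'-x''),\qquad \tau=d/(16k).$$

Every value $a\cdot x$ changes by at most $d/8$. To recover the shift, move each finite end of $I^\pm$ inwards by $d/4$ and recompute all sets $S^\pm(o)$ using $a+b$. Each new set is contained in the old one, and for $o=x_0$ only marginal points can be lost. So the new family $\mathcal F_i$ is contained in the old one and contains $x_0$. Hence $x_0$ is still its first element. The vectors $g+\lambda a$ and $g'$ are unchanged, so we recover $x'$, $x''$ and the shift.

In case (i) the gain in $a$ is at least $\tau d-\tau^2k\ge0$. In case (ii) we have $d\le2\sqrt k$, and this gain is at least $-1$. Since $\lambda\tau=L/(4\sqrt k)$, the gain in $g$ is at least $L^7/20-L^2/16$. The total exceeds $L^5$. □

**Lemma 6.** *Let the level $y$ be $(k,L)$-sparse at $z$. Suppose that some $x_2\in X\cap B(z,k)$ has $a\cdot x_2=y+H$ with $H\ge m^{-c}$. Then for all $D\ge0$*

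$$w(X[y-D,y]\cap B(z,k))\le L^C\sqrt{k(1+D/H)}.$$

**Proof.** Put $M=(2L)^6$, and suppose that the width on the left is $R\ge M^5\sqrt{k(1+D/H)}$. Decreasing $D$, we may assume that $a\cdot x_1=y-D$ for some $x_1\in X\cap B(z,k)$.

By Lemma 5, for each $j\ge k$ the part of $X\cap B(z,j)$ on one side of the level $y$ has width at most $M\sqrt j$. Call it $Z_j$. For $j\le128k$ it must be the upper part. Take the filter $F$ with data $z,k,M$. It contains $x_1$ and $x_2$. We claim that

$$x,\bar x\in F,\quad a\cdot\bar x\le y\le a\cdot x,\quad \Delta(x,\bar x)\le26k\quad\Longrightarrow\quad x\in B(z,25k). \tag{4}$$

If $25k<\Delta(x,z)\le128k$, then Lemma 2(b) excludes $x$. If $\Delta(x,z)>128k$, take the least $j=2^ik$ for which both points lie in $B(z,j)$. Both are farther than $\max\{25k,j/8\}$ from $z$, and one belongs to $Z_j$, so that one is excluded. This proves (4).

Let $h\in[H,8H/7)$ be an integer power of $8/7$. Apply Lemma 4, with parameter $M$, to $U=F[y,y+h]\cap B(z,25k)$. It gives $x_0$ and $\sigma$.

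Next apply Lemma 3, with parameter $M$, to $S=X[-\infty,y]\cap B(x_0,26k)$, taking for $r$ a power of two in $[R/(2M),R/M]$. Its hypotheses hold because $B(z,k)\subseteq B(x_0,26k)\subseteq B(z,51k)$. It gives $d\le2D$, $\lambda$ and $x'$. Put

$$\theta=\min\{d,h\}/8,\qquad \tau=\theta/(26k),\qquad b=\tau(x'-x_0).$$

Shift $(a,g,g')$ by $(b,-\lambda b,-\sigma b)$. Every value $a\cdot x$ changes by at most $\theta$.

Let $U'$ consist of the points of $F$ within distance $26k$ of some $\bar x\in F$ with $(a+b)\cdot\bar x\le y-\theta$. The choice $\bar x=x_1$ shows that $x_0\in U'$, and (4) gives $U'[y,y+h]\subseteq U$. So Lemma 4(c) recovers $x_0$, with the integer $b\cdot x_0/\tau$ included in the hint. Then $x'$ is the maximizer of the unchanged vector $g+\lambda a$ among the points of $X\cap B(x_0,26k)$ with $(a+b)\cdot x\le y-\theta$.

The gain in $a$ is at least $\tau(d-\theta)/2\ge0$, and the gain in $g'$ is at least $-3M^3$. The gain in $g$ is at least

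$$\lambda\tau\Big(\frac R2-13\lambda\tau k\Big)\ge\frac{\lambda\tau R}4\ge\frac{R^2\min\{1,h/d\}}{3328Mk}\ge\frac{M^9}{6656}.$$

The total exceeds $M^5$. □

**Lemma 7.** *Let the level $y$ be $(k,L)$-sparse at $z$. If $a\cdot x$ takes the values $y-D$ and $y+H$ on $X\cap B(z,k)$, where $D,H\ge0$, then $DH\le L^Ck$.*

**Proof.** Choose $M=L^{O(1)}$ so that Lemma 6 and its mirror image hold with the factor $M/2$. By symmetry let $D\le H$, and suppose that $DH\ge M^7k$. Since $H\le mL$, we have $D\ge1/m$.

Let $h\in[D,8D/7)$ be an integer power of $8/7$. By Lemma 6, the set $X[y-h,y]$ is $(k,M)$-sparse at $z$. Take the filter $F$ with data $z,k,M$, and obtain $x_0$ and $\sigma$ from the mirror image of Lemma 4 with $U=F[y-h,y]$. Let $x'$ maximize $(a+g)\cdot x$ on $X\cap B(x_0,26k)$, and put

$$V=a\cdot(x'-x_0),\qquad W=g\cdot(x'-x_0).$$

Comparison with the point of value $y+H$ gives $V+W\ge H-L\sqrt{26k}\ge0.9H$.

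Apply Lemma 6 and its mirror image with radius $51k$, and then (2), to the $O(\ln m)$ slabs $X[y-2^iD,y]$ and $X[y,y+2^iD]$. Using $k/D\le H/M^7$, we get

$$W\le CM\sqrt{k(1+|a\cdot x'-y|/D)}\le CM\sqrt{k(|V|+3H)/D}\le\frac{|V|+3H}{100}.$$

The last two estimates imply $V\ge0.86H$ and $V-W\ge0.8H$.

Put $\tau=h/(100k)$ and $b=\tau(x'-x_0)$, and shift $(a,g,g')$ by $(-b,b,-\sigma b)$. Lemma 4(c) with $U'=F$ recovers $x_0$. The unchanged vector $a+g$ then determines $x'$. The gain is at least

$$\tau(V-W)-26\tau^2k-3M^3\ge\tau H/2-3M^3\ge M^5.\qquad\square$$

In the next lemma the point above the level may be arbitrarily far from $z$. Its excess is measured per unit of Hamming distance, as in the formulas of [1].

**Lemma 8.** *Let the level $y$ be $(k,L)$-sparse at $z$, and let $\varepsilon>0$. Suppose that $a\cdot x\ge y+\varepsilon(k+\Delta(x,z))$ for some $x\in X$. Then the set $S=X[y-4\varepsilon k,y]\cap B(z,k)$ has width at most $L^C\sqrt k$.*

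**Proof.** We may assume that $4\varepsilon k>\delta$ and that $S$ contains a point $x_1$. Increase $\varepsilon$ to the least integer power of two such that

$$a\cdot x\le y+\varepsilon(k+\Delta(x,z))\quad\text{for all }x\in X. \tag{5}$$

Comparison with $x_1$ gives $\varepsilon\le2L$, so $\varepsilon$ has $O(\ln m)$ possible values. By minimality, some $x_2\in X$ satisfies $a\cdot x_2>y+\varepsilon K/2$, where $K=k+\Delta(x_2,z)$. Put $\Sigma_j=X[y-800\varepsilon j,y]$.

*Step 1.* Let $L_1=L^{O(1)}>L$ be a factor for which Lemmas 6 and 7 hold. Put $L_2=41L_1$ and $M=L_2^6$. We find $k'\ge k$ such that $\Sigma_{k'}$ is $(k',M)$-sparse at $z$, and either $k'=k$ or $\varepsilon^2k'\le M$.

By Lemma 6, $\Sigma_K$ is $(K,L_2)$-sparse at $z$. If $\varepsilon^2K\le L_2^2$, take $k'=K$.

Otherwise put $u=y-4L_1/\varepsilon$. By Lemma 7, $a\cdot x\ge y-2L_1/\varepsilon$ on $X\cap B(z,K)$. Thus $X[u-\delta,u+\delta]$ misses $B(z,K)$. This set also lies in $\Sigma_K$, so the level $u$ is $(k,L_2)$-sparse at $z$. Take

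$$k'=\max\{k,\lceil(y-u)^2\rceil\}\le K.$$

For $k'\le j\le K$ we have $\Sigma_{k'}\cap B(z,j)\subseteq X[u,y]$. Lemma 5(ii), used for the $O(\ln m)$ possible levels $u$, bounds the width of this set by $M\sqrt j$. For $j\ge K$ use $\Sigma_{k'}\subseteq\Sigma_K$. Finally, if $k'>k$, then $\varepsilon^2k'\le16L_1^2+\varepsilon^2\le M$.

*Step 2.* If $k'=k$, the lemma follows from $S\subseteq\Sigma_k$. So let $\varepsilon^2k'\le M$, and suppose that $w(S)\ge M^6\sqrt k$.

Let $x_3$ maximize $a\cdot x-2\varepsilon\Delta(x,x_1)$ on $X$. The triangle inequality gives

$$a\cdot(x-x_3)\le2\varepsilon\Delta(x,x_3)\quad\text{for all }x\in X. \tag{6}$$

By (5),

$$2\varepsilon\Delta(x_3,x_1)\le a\cdot(x_3-x_1)\le\varepsilon(6k+\Delta(x_3,x_1)).$$

Hence $\Delta(x_3,x_1)\le6k$ and $S\subseteq B(x_3,8k)\subseteq B(z,15k)$. On $X\cap B(x_3,8k)$ we therefore have $a\cdot x\le y+16\varepsilon k$. Let $x'$ maximize $(g+\lambda a)\cdot x$ on this set, where $\lambda=1/(\varepsilon\sqrt k)$. By (2),

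$$g\cdot(x'-x_3)\ge w(S)-L\sqrt{8k}-20\sqrt k\ge M^6\sqrt k/2.$$

Take the filter $F$ with data $z,k',M$. Apply Lemma 4 to $U=F\cap\Sigma_{k'}$, which contains $x_1$, with $h=800\varepsilon k'$. It gives $x_0$ and $\sigma$. Put

$$b=\varepsilon(x'-x_0)+7\varepsilon(x_3-x_0)=\varepsilon(x'-x_3)+8\varepsilon(x_3-x_0),$$

and shift $(a,g,g')$ by $(b,\,-\lambda\varepsilon(x'-x_3),\,-\sigma b)$.

Lemma 4(c) with $U'=F$ recovers $x_0$. For $\psi(x)=(a+b)\cdot x-4\varepsilon\Delta(x,x_0)$, inequalities (1) and (6) give

$$\psi(x)-\psi(x_3)=a\cdot(x-x_3)+\varepsilon(x'-x_3)\cdot(x-x_3)-4\varepsilon\Delta(x,x_3)\le-\varepsilon\Delta(x,x_3).$$

So $x_3$ is recovered as the unique maximizer of $\psi$ on $X$. We now know $a+\varepsilon(x'-x_3)$, hence $g+\lambda a$, hence $x'$.

The gain in $a$ is at least $-8\varepsilon(16\varepsilon k+h)-1280\varepsilon^2k'\ge-10^4M$. The gains in $g$ and $g'$ are at least $M^6/2-4$ and $-3M^3$. The total exceeds $M^5$. □

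## 4 Isolated trajectories

From now on $n$ is fixed, $m$ is also large in terms of $n$, and $A$ is a standard Gaussian matrix. We assume that all its entries have absolute value at most $m$. This fails with probability $\pi\le2nme^{-m^2/2}$. For $y\in\mathbf R^n$ put

$$T(y,\eta)=\{x\in T:\ |Ax-y|\le\eta\}.$$

**Lemma 9.** *Fix $L$ and $\eta\in[m^{-c},1]$. With probability at least $1-e^{-L}$, the following holds for all $z$, $k$, $|y|\le m^3$, $x\in T$ and $\beta>0$. Suppose that $T(y,\eta)$ is $(k,L)$-sparse at $z$, and put $y'=y-\beta(Ax-y)$.*

*(a) If $\beta\le1$ and $\beta\Delta(x,z)\le k$, then $T(y',\eta/8)$ is $(k,L^C)$-sparse at $z$.*

*(b) If $1\le\beta\le m$ and $\Delta(x,z)\le k$, then $w(T(y',\eta/8)\cap B(z,j))\le L^C\sqrt{\beta j}$ for all $j\ge k$.*

**Proof.** Fix $m^{-c-10}$-nets of polynomial size in the ball $|y|\le m^3$ and in the unit sphere of $\mathbf R^n$. For net points $\tilde y$ and $e$, let $\Pi$ be the projection orthogonal to $e$, and put

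$$X=\{t\in T:\ |\Pi(At-\tilde y)|\le\eta/4\},\qquad a=A^{\mathsf T}e,\qquad y_0=e\cdot\tilde y.$$

The standard Gaussian vector $a$ is independent of $X$. So we may assume that Lemmas 6 and 8 hold for all pairs $(\tilde y,e)$, with level $y_0$ and $\delta=\eta/4$.

Put $H=|Ax-y|$. If $\beta H\le\eta/2$, then $T(y',\eta/8)\subseteq T(y,\eta)$ and both claims hold. Otherwise $H\ge\eta/(2m)$. Choose $\tilde y$ and $e$ nearest to $y$ and $(Ax-y)/H$. Then:

- $X[y_0-\delta,y_0+\delta]\subseteq T(y,\eta)$, so the level $y_0$ is $(k,L)$-sparse at $z$;
- $x\in X$ and $a\cdot x\ge y_0+0.9H$;
- $T(y',\eta/8)\subseteq X[y_0-1.5\beta H,\,y_0]$.

Part (b) is now Lemma 6 with radius $j$. In part (a) we have $j+\Delta(x,z)\le2j/\beta$ for all $j\ge k$. Apply Lemma 8 with radius $j$ and $\varepsilon=0.45\beta H/j$. □

Call $t\in T$ *$\delta$-isolated* if $|Ax-At|\ge\delta$ for all $x\in T\setminus\{t\}$. Define

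$$Q(t,k)=\{p\in\operatorname{conv}T:\ |Ap-At|\le\delta/2,\ |p-t|_1\le k\}.$$

**Theorem 2.** *Fix $n$ and $c$, and let $\delta=m^{-c}$. There is $C=C(n,c)$ such that, for any fixed $T$ and standard Gaussian $A$, with probability $1-O(e^{-\ln^2m})$ every $\delta$-isolated trajectory $t$ satisfies*

$$w(Q(t,k))\le(\ln m)^C\sqrt k\quad\text{for all }k\ge1.$$

**Proof.** Put $\nu=n+3$, $\eta_l=8^{-l}\delta/4$, $L_0=\ln^2m$ and $L_{l+1}=L_l^C$, with $C$ from Lemma 9. Assume that Lemma 9 holds for all pairs $(L_l,\eta_l)$ with $l<\nu$. Write $M=L_\nu$ and $\eta=\eta_\nu$.

Let $p$ maximize $g\cdot p$ on $Q(t,k)$. The function $|p-t|_1$ is affine on $[0,1]^m$. By Carathéodory's theorem for the map $p\mapsto(Ap,|p-t|_1,g\cdot p)$, we may take $p=\sum\alpha_ix_i$, a convex combination of at most $\nu$ trajectories with positive weights. Then $\alpha_i\Delta(x_i,t)\le k$ for each $i$. Let $\alpha_1\ge1/\nu$ be the largest weight. We claim that whenever $\alpha_i\ge1/m$,

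$$w\big(T(Ax_i,\eta)\cap B(t,\Delta(x_i,t))\big)\le M\sqrt{2\nu k}/\alpha_i. \tag{7}$$

Start with the barycentre $y=Ap$. Since $T(y,\eta_0)\subseteq\{t\}$, this set is $(\nu k,L_0)$-sparse at $t$. Remove the points $x_j$ with $j\notin\{1,i\}$ one at a time, renormalizing the weights. Each removal replaces $y$ by $y-\beta(Ax_j-y)$, where $\beta\le\alpha_j/\alpha_1$. Thus $\beta\le1$ and $\beta\Delta(x_j,t)\le\nu k$. Lemma 9(a) therefore carries sparsity to the new barycentre, with the next pair $(L_l,\eta_l)$.

If $i=1$, the last barycentre is $Ax_1$, and (7) follows. Otherwise remove $x_1$ as well. Now $\beta=\alpha_1/\alpha_i\in[1,m]$ and $\Delta(x_1,t)\le\nu k$. Lemma 9(b) with $j=\lceil\nu k/\alpha_i\rceil$ gives (7).

Partition $\mathbf R^n$ into cubes of diameter $\eta$. For each cube and each $j\le m$, consider the set $S$ of points of $T\cap B(t,j)$ whose images lie in that cube. Only $m^{O(1)}$ of these sets are nonempty, and none depends on $g$. Let $\zeta\ge0$ be the least number such that

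$$\max_{x\in S}g\cdot(x-t)\le w(S)+\zeta\sqrt j$$

for all nonempty $S$. By (2), $\mathbf E\zeta=O(\sqrt{\ln m})$.

If $\alpha_i\ge1/m$, then (7) gives $\alpha_i\,g\cdot(x_i-t)\le M\sqrt{2\nu k}+\zeta\sqrt k$. If $\alpha_i<1/m$, this term is at most $|g|_1/m$. Sum over $i$ and take the expectation in $g$. □

## 5 Efficient trajectories

The next lemma uses the extremal perturbation from the proof of [1, Theorem 2]. By that theorem, the argument also bounds the quasi-stability radius of the Pareto set from below. Related gap estimates appear in [3, 6, 9].

**Lemma 10.** *Let $\delta=m^{-4n-3-\gamma}$. With probability $1-O(m^{-\gamma-1})$, every trajectory of $P(A,N_n)$ is $\delta$-isolated.*

**Proof.** Let $\widehat B_t$ be the $n\times m$ matrix with entries $1$ in the columns of $t$ and $-1$ elsewhere. For $0\le\alpha\le1$, let $E_t(\alpha)$ be the event $t\in P(A+\alpha\widehat B_t,N_n)$. On this event every $x\in T\setminus\{t\}$ has a criterion $i$ with $(Ax-At)_i\ge\alpha\Delta(x,t)$. So for $\alpha>0$ the trajectory $t$ is $\alpha$-isolated and $E_t(\alpha)\subseteq E_t(0)$.

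Comparison of Gaussian densities gives

$$\mathbf P(E_t(\alpha))\ge e^{-2nm^2\alpha}\big(\mathbf P(E_t(0))-\pi\big).$$

When the entries of $A$ are bounded by $m$, there are $O((m^2/\alpha)^n)$ trajectories that are $\alpha$-isolated. Summing over $t$ with $\alpha=m^{-2}$ yields $\mathbf E|P(A,N_n)|=O(m^{4n})$. Taking $\alpha=\delta$, we obtain

$$\sum_{t\in T}\mathbf P\big(E_t(0)\setminus E_t(\delta)\big)\le2nm^2\delta\,\mathbf E|P(A,N_n)|+2^m\pi=O(m^{-\gamma-1}).\qquad\square$$

**Proof of Theorem 1.** Each group can be treated separately, so it suffices to find $P(A,N_n)$. We use the known principle that a point of a set of small width is determined by few Gaussian measurements [12], and we enumerate the possible values of these measurements.

Take $\delta$ from Lemma 10, and let $M=(\ln m)^C\ge\ln^2m$ be the factor in Theorem 2. Draw $\Gamma$ with $q=\lceil M^3\rceil$ rows. The algorithm stops if an entry of $A$ or $\Gamma$ exceeds $m$ in absolute value.

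There are $m^{O(1)}$ isolated trajectories. By Theorem 2 and (3), with probability $1-O(e^{-\ln^2m})$ each of them satisfies

$$\sqrt q\,|p-t|\le|\Gamma(p-t)|+\sqrt{qk}/8\qquad\text{for all }k\le4m,\ p\in Q(t,3k). \tag{8}$$

Enumerate the pairs $(y,v)$ in a grid of size $e^{O(q\ln m)}$, fine enough that every $t\in T$ has a pair with

$$|y-At|\le\delta/6,\qquad |v-\Gamma t|\le\sqrt q/24. \tag{9}$$

For each pair, start with $x=0$ and with the least power of four $k\ge m$. Consider the convex quadratic function

$$\Phi(p)=\frac{36|Ap-y|^2}{\delta^2}+\frac{576|\Gamma p-v|^2}{q}+\frac{|p-x|_1^2}{k^2},\qquad p\in\operatorname{conv}T.$$

Find $p$ at which $\Phi$ is within $1$ of its minimum. Replace $x$ by the coordinatewise rounding of $p$, and replace $k$ by $k/4$. Repeat while $k\ge1$. Finally, call the solver to minimize $\Delta(\cdot,x)$ on $T$, and add the answer to a list.

Each point $p$ can be found by the Frank–Wolfe method. After $N$ steps, each with one solver call, its error is at most $2\Lambda m/(N+2)$, where $\Lambda$ is the Lipschitz constant of $\nabla\Phi$ [13]. Here $\Lambda=m^{O(1)}$. The total number of calls and operations is therefore $e^{O(q\ln m)}$.

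Let $t$ be $\delta$-isolated, and let $(y,v)$ satisfy (9). We show that $\Delta(x,t)\le k$ throughout the run. This holds at the start. If it holds before a step, then $\Phi(t)\le3$, so $\Phi(p)\le4$. Together with (9), this gives

$$|Ap-At|\le\delta/2,\qquad|\Gamma(p-t)|\le\sqrt q/8,\qquad|p-t|_1\le3k.$$

By (8), $|p-t|\le\sqrt k/4$. The rounding of $p$ thus differs from $t$ in at most $4|p-t|^2\le k/4$ coordinates. At the end $k<1$, so $x=t$.

By Lemma 10, the list contains $P(A,N_n)$. Every other trajectory is dominated by a member of $P(A,N_n)$. Hence the nondominated members of the list form exactly this set. The total probability of failure is $O(m^{-\gamma-1})$. □

**Corollary 1.** *Let $n$ be fixed and $A$ be standard Gaussian. If the scalar problem on $T$ with arbitrary real weights can be solved in polynomially many arithmetic operations, then the Pareto set can be found with probability at least $1-m^{-\gamma}$ in quasi-polynomially many operations.*

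Examples are the common independent sets of two matroids, the closures of a digraph, and the stable sets of a bipartite graph.

**Corollary 2.** *If all trajectories have the same cardinality, Theorem 1 remains valid for independent entries $a_{ij}\sim N(\mu_i,\sigma_i^2)$ with arbitrary known $\mu_i$ and $\sigma_i>0$.*

Indeed, standardizing the rows does not change any set $P(A,J)$. This case includes perfect matchings and travelling salesman tours. For general $T$ the means cannot be arbitrary. We show this by hiding one trajectory from the solver, a standard device for oracle lower bounds (see, for example, [14]).

**Theorem 3.** *Let $n=2$, and let $m$ be a large multiple of $20$. Let the entries of $A$ be independent Gaussian variables of variance $1$, with mean $20$ in the first row and $-20$ in the second. Any algorithm that finds the Pareto set with probability at least $1/2$, for every $T$ and every solver, needs $e^{\Omega(m)}$ calls in the worst case.*

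**Proof.** Let $T_0=\{x\in\{0,1\}^m:\ ||x|_1-m/2|\ge m/20\}$. Put $T=T_0\cup\{t\}$, where $t$ is uniform among the vectors with $m/2$ ones. With probability $1-o(1)$ both centred rows of $A$ have $l_1$-norm less than $m$. Then each $x\in T_0$ is worse than $t$ in one criterion, so $t$ is Pareto optimal.

Let the solver return a fixed minimizer over $T_0$ unless $t$ is strictly better. For a query $w$, let $x^w$ be a fixed minimizer over the whole cube. If $t$ is returned, then $x^w\notin T_0$. Among the $m/5$ coordinates with least $|w_j|$, some $m/10$ have the same value in $x^w$. Flipping these gives a point of $T_0$. Since $t$ is strictly better than that point, $\Delta(t,x^w)<m/5$.

For fixed $w$ this has probability $e^{-\Omega(m)}$. Until $t$ is returned, the run coincides with the run on $T_0$, which is independent of $t$. So an algorithm making $N$ calls succeeds with probability at most $(N+1)e^{-\Omega(m)}+o(1)$. □

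Three questions remain open. Our exponent $C$ grows exponentially with $n$, and we do not know whether polynomially many calls suffice for each fixed $n$. The proof uses the rotation invariance of the Gaussian law, so other centred distributions are not covered. Finally, Theorem 1 supplies the efficient set that enters the formulas of [1], but we have not shown that the two radii can be computed within the same bound.
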